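# ℓ₁ Minimization and Matrix Games via Randomized Scalar Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

First-order methods for $\ell_1$ minimization and matrix games learn the data matrix one vector at a time. For an $N\times N$ game and accuracy $\epsilon$, the best of them extract about $N\epsilon^{-2/3}$ numbers from the matrix. We give a randomized algorithm which needs, up to logarithmic factors, only $N+\sqrt N/\epsilon$ values of the bilinear form and returns a solution with an exact accuracy certificate. Thus, for $\epsilon\ge N^{-1/2}$, finding a solution takes nearly as little information as one matrix-vector product. The same bound holds for $\ell_1$ minimization with uniform and with $\ell_2$ fit. For $\epsilon\ge N^{-3/4}$ we prove that the bound is optimal, up to logarithmic factors, among all algorithms which adaptively measure arbitrary linear functionals of the matrix. Randomization is essential: for large $N$, every deterministic algorithm of this kind needs at least of order $N/\sqrt\epsilon$ measurements.

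## 1 Introduction

This paper asks how much of a large matrix must be learned in order to solve a well-structured convex problem built on it, and how much of this effort randomization can save. Our main targets are matrix games and the $\ell_1$ minimization problem

$$\mathrm{Opt}_p=\min_u\{\|u\|_1:\ \|Au-b\|_p\le\delta\},\qquad A=[A_1,\dots,A_n]\in\mathbf R^{m\times n},\tag{1}$$

with $p=\infty$ or $p=2$. An algorithm knows $b$ and $\delta$. It accesses $A$ by *queries*, each of which returns the single number $y^TAx$ for vectors $x,y$ of its choice. Below, $O(1)$ denotes positive absolute constants. For problem (1), our results give the following.

**Proposition 1.1** *Let $p\in\{2,\infty\}$, let (1) be feasible with $\|b\|_p>\delta$, and let a bound $a\ge\max_j\|A_j\|_p$ be known. For all $\nu,\chi\in(0,1/2]$ there is a randomized algorithm which, with probability at least $1-\chi$, finds $u$ such that*

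$$\|u\|_1\le\mathrm{Opt}_p,\qquad\|Au-b\|_p\le\delta+\nu a\,\mathrm{Opt}_p,\tag{2}$$

*using at most*

$$\Big[m+n+\frac{\sqrt{m+n}}{\nu}\Big]\cdot O(1)\ln^{O(1)}\Big(\frac{mn}{\nu\chi}\Big)$$

*queries.*

To compare this with earlier work, set $N=m+n$ and drop logarithmic factors. A pair of products $Ax$, $A^Ty$ amounts to $N$ queries, and so does a row together with a column. The deterministic methods of Nesterov [19] and Nemirovski [17] use $N/\nu$ queries. The randomized methods of Grigoriadis and Khachiyan [11] and of Juditsky, Kılınç Karzan and Nemirovski [12] use $N/\nu^2$. The best previous bound known to us, apart from reading the whole matrix, is $N\nu^{-2/3}$, due to Karmarkar, O'Carroll and Sidford [14]. Their count of $\nu^{-2/3}$ matrix-vector products is optimal for games, both for deterministic algorithms [15] and for randomized ones [23]. So when information is counted in products, randomization gains nothing.

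When information is counted in numbers, the picture changes. For $N\times N$ games with entries in $[-1,1]$ and accuracy $\epsilon$, we obtain the following bounds, up to logarithmic factors.

| Algorithms | Upper bound | Lower bound |
|---|---|---|
| randomized | $N+\sqrt N/\epsilon$ (Corollary 3.1) | $N+\sqrt N/\epsilon$ if $\epsilon\ge N^{-3/4}$ (Theorem 4.1) |
| deterministic | $N\epsilon^{-2/3}$ [14] | $N\epsilon^{-1/2}$ if $\epsilon\ge N^{-2/7}$ (Theorem 4.2) |

Both lower bounds allow arbitrary exact linear measurements of the matrix. For $\epsilon\ge N^{-1/2}$, which is the whole range where the methods of [11, 12] are sublinear, the randomized complexity is essentially independent of the accuracy.

Our starting point is the scheme of [11, 12], where the sampled points themselves form the solution and skew symmetry cancels the first-order error in expectation. That scheme recomputes all $N$ residuals at every step. We recompute a residual only when it has changed noticeably, and we locate such residuals by sketching over dyadic time intervals. This kind of tracking comes from interior point methods [2], and a related device was used for games in [5]. The difficulty is that along the trajectory of a standard first-order method the residuals may change far too often. Our main algorithmic contribution is a system of weights which keeps their total squared relative change nearly linear in $N$, at all time scales at once. It is related to the use of a small logarithmic barrier for stability [4] and to regularization towards several earlier iterates [14]. Control variates for games were developed in [6].

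The randomized lower bound follows the plan of [22], which controls the growth of information about a planted vector. The lower bounds of [3, 22, 23] rely on the structure of matrix-vector products, while [13] treats general linear measurements and bounds the number of adaptive rounds. To bound the total number of fully adaptive measurements we use a different argument, based on the Föllmer drift [9, 16].

The paper is organized as follows. Section 2 describes the access model and reduces our problems to a symmetric game. Section 3 presents the algorithm and its efficiency estimate. Section 4 contains the lower bounds. The proofs are collected in the appendix.

## 2 Problems and Goals

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the all-ones vector, $e_j$ for the standard basis vectors, and $\Delta_n$ for the standard simplex.

### 2.1 Access to the Matrix

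A *query* returns $y^TAx$ (cf. [21]). A *measurement* returns $\langle G,A\rangle=\mathrm{Tr}(G^TA)$ for a matrix $G$ chosen by the algorithm. Every query is a measurement. Our algorithms use queries only, and our lower bounds hold for measurements. Choices may depend on all earlier answers, and arithmetic is exact.

Two situations illustrate the model.

- In a game, a query reduces to at most four evaluations of the expected payoff of a pair of mixed strategies. The number of queries is then the zero-order complexity of the game.
- Let $A=A^1+\dots+A^k$, with the terms stored on $k$ machines which share their random numbers. The machines can run the same algorithm in lockstep, each sending and receiving one number per query. The number of queries then bounds the communication per machine.

We count information. The remaining work of our algorithm is polynomial, and we claim no improvement in arithmetic cost for an explicitly stored matrix.

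### 2.2 A Matrix Game

#### 2.2.1 The problem

Given $A\in[-1,1]^{m\times n}$, consider

$$\mathrm{SV}(A)=\min_{x\in\Delta_n}\max_{y\in\Delta_m}y^TAx.$$

Our goal is to find an *$\epsilon$-solution*, that is, a pair $(x,y)\in\Delta_n\times\Delta_m$ with

$$\epsilon_{\rm sad}(x,y):=\max_i(Ax)_i-\min_j(A^Ty)_j\le\epsilon.$$

The two terms are an upper and a lower bound on $\mathrm{SV}(A)$, and $m+n$ queries compute both exactly. As in [12], this certificate is what allows us to solve parametric problems such as (1).

#### 2.2.2 Reduction to a symmetric game

In a *symmetric game* we are given $M\in[-1,1]^{N\times N}$ with $M^T=-M$, and the goal is to

$$\text{find } z\in\Delta_N \text{ with } Mz\le\epsilon\mathbf 1.\tag{3}$$

We use a quantitative form of the symmetrization of Gale, Kuhn and Tucker [10].

**Lemma 2.1** *Let $A\in[-1,1]^{m\times n}$, $B=\frac13(A+2\cdot\mathbf 1\mathbf 1^T)$, and*

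$$M=\begin{bmatrix}0&B&-\mathbf 1\\-B^T&0&\mathbf 1\\ \mathbf 1^T&-\mathbf 1^T&0\end{bmatrix}.$$

*If $z=[y;x;t]$ solves (3) with $\epsilon\le1/100$, then $(x/\|x\|_1,\,y/\|y\|_1)$ is a $108\epsilon$-solution of the game $A$. A query to $M$ costs two queries to $A$.*

### 2.3 Application Example: ℓ₁ Minimization with ℓₚ Fit

**Proposition 2.1** *In the setting of Proposition 1.1, let $\Lambda=\ln(mn/(\nu\chi))$. A point satisfying (2) can be obtained from $\nu/32$-solutions of $O(1)\Lambda^4$ games of size at most $(2m+1)\times2n$, and $O(1)\Lambda^4(m+n)$ further queries. A query to any of these games costs at most one query to $A$. The reduction is deterministic for $p=\infty$, and succeeds with probability at least $1-\chi$ for $p=2$.*

For $p=2$ we use a random rotation as in [12], but draw it afresh at every stage of a refinement procedure, in the spirit of [20]. This removes the smallness assumption on $\delta$ made in [12, Proposition 1.1].

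## 3 Solving the Symmetric Game

We consider (3) with $N\ge2$ and $N^{-3/2}\le\epsilon\le1$. For smaller $\epsilon$ we have $N^2\le\sqrt N/\epsilon$, and it suffices to read all of $M$.

### 3.1 The Setup

Let $L$ be the smallest integer with $L\ge8$ and $2^L>400L^2N^3$, so that $L\le O(1)\ln N$. Set

$$\alpha=\min\Big[\frac1{16L^2},(\epsilon\sqrt N)^{1/2}\Big],\quad\rho=4L^2\alpha,\quad\gamma=\min\Big[\alpha,\frac{\epsilon}{3200L^2\rho^2}\Big],\quad T=\Big\lceil\frac1{\gamma\epsilon}\Big\rceil.\tag{4}$$

Then $\rho\le1/4$ and $T\le2/(\gamma\epsilon)\le400L^2N^3<2^L$.

The algorithm builds nonnegative vectors $Z_0=0,Z_1,\dots,Z_T$. Their *slacks* are $s(t)=\mathbf 1-MZ_t$. Each entry of a slack vector costs one query. The algorithm keeps only an estimate $\hat s(t)$ of the whole vector.

Let $[t]_k=2^k\lfloor t/2^k\rfloor$ for $0\le k<L$. The weight of a coordinate depends on its current slack and on its slacks at the times $[t]_k$, through the function

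$$w(s;\sigma_0,\dots,\sigma_{L-1})=\frac{L}{s^{L+1}}+\sum_{k=0}^{L-1}\frac{2\sigma_k}{s(s+\sigma_k)}.\tag{5}$$

The first term keeps the slacks away from zero. The $k$-th term of the sum damps their motion at time scale $2^k$.

### 3.2 The Algorithm

#### 3.2.1 Locating large entries

Let $d\in\mathbf R^N$ be a vector whose inner products with given vectors can be computed. We use the standard dyadic search (cf. [7]).

Arrange the indices as the leaves of a balanced binary tree, and identify a node with its set $D$ of leaves. To *test* a node, average $(g^Td)^2$ over $40L$ fresh independent standard Gaussian vectors $g$ supported on $D$. The node *passes* if this average is at least $\frac12(\alpha/4)^2$. The procedure $\mathrm{Search}(d)$ tests the root and, recursively, both children of every node that passes. It returns the leaves that pass.

#### 3.2.2 The recurrence

Start with $Z_0=0$ and $\hat s(0)=\mathbf 1$. For $t=0,\dots,T-1$ do the following.

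1. **Known part of the step.** Set
$$r_j=e^{-\rho}\,w\big(\hat s_j(t);\hat s_j([t]_0),\dots,\hat s_j([t]_{L-1})\big),\qquad\pi=r/\|r\|_1,\qquad Z'=Z_t+\gamma\pi.$$
No queries are needed.

2. **Sampled part of the step.** Define $s'=\mathbf 1-MZ'$ and
$$x_j=w\big(s'_j;s_j([t]_0),\dots,s_j([t]_{L-1})\big).$$
Draw one index $\jmath$ from the distribution $\pi$, compute $x_\jmath$ by $L+1$ queries, and set
$$Z_{t+1}=Z'+\gamma\,(x_\jmath/r_\jmath-1)\,e_\jmath.$$

3. **Tracking.** Let $t'=t+1-2^k$, where $2^k$ is the largest power of two dividing $t+1$. Run $\mathrm{Search}$ on the vector with entries
$$d_j(t)=\frac{s_j(t+1)-s_j(t')}{\hat s_j(t')}.$$
An inner product with $d(t)$ costs one query. For each returned $j$, query $s_j(t+1)$ and set $\hat s_j(t+1)=s_j(t+1)$. For all other $j$ set $\hat s_j(t+1)=\hat s_j(t')$.

At the end, set $z=Z_T/\|Z_T\|_1$ and compute $Mz$ by $N$ queries. Return $z$ if it solves (3), and report failure otherwise. We also stop with failure if a queried slack is nonpositive, if $x_\jmath/r_\jmath\notin[1,2]$, or if the query budget (7) below is exhausted.

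### 3.3 Efficiency Estimates

The *idealized run* is the above recurrence without the query budget, and with the outcome of each test replaced by the nearest point of the interval $[\frac12|d_D|^2,\,2|d_D|^2]$. Here $d_D$ is the restriction of $d$ to $D$. With high probability no outcome is changed by this replacement.

Let $\varphi(u)=2\ln\cosh(u/2)$. Let $\mathcal P_k(t)$ be the partition of $[0,t]$ into intervals by the multiples of $2^k$. Our potential is

$$V_t=\sum_j\Big[s_j(t)^{-L}+L\big(L-\ln s_j(t)\big)\Big]+\sum_{k=0}^{L-1}\ \sum_{[t_1,t_2]\in\mathcal P_k(t)}\ \sum_j\varphi\Big(\ln\frac{s_j(t_2)}{s_j(t_1)}\Big).\tag{6}$$

Let $\tau$ be the first $t\le T$ with $V_t>12NL^2$, and let $\tau=\infty$ if there is none.

**Proposition 3.1** *In the idealized run:*

(i) *No failure occurs up to time $\min[\tau,T]$. For $t\le\min[\tau,T]$ one has $Z_t\ge0$, $\gamma t\le\|Z_t\|_1\le2\gamma t$, and $|\ln\hat s_j(t)-\ln s_j(t)|\le\alpha L$ for all $j$. If also $t<\tau$, then $s(t)\ge\frac12\mathbf 1$.*

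(ii) $\mathrm{Prob}\{\tau\le T\}\le1/4$.

(iii) *If $\tau=\infty$, then $\sum_{t<T}\sum_j\min[1,d_j(t)^2]\le960NL^2$.*

**Theorem 3.1** *With a budget of*

$$O(1)\ln^8(N)\,\big[N+\sqrt N/\epsilon\big]\tag{7}$$

*queries, the algorithm returns a solution of (3) with probability at least $1/2$. It never returns an incorrect answer.*

Lemma 2.1 and independent repetitions give the following.

**Corollary 3.1** *For every $A\in[-1,1]^{m\times n}$ and $\epsilon\in(0,1]$, a certified $\epsilon$-solution of the game can be found with an expected number of*

$$O(1)\ln^8(m+n)\,\big[m+n+\sqrt{m+n}/\epsilon\big]$$

*queries. With probability at least $1-\chi$, the number of queries is at most $\lceil\log_2(1/\chi)\rceil$ times this bound.*

Proposition 1.1 follows from Corollary 3.1 and Proposition 2.1.

### 3.4 Discussion

The bound (7) balances two costs, which we state without logarithmic factors. By Proposition 3.1(iii), tracking all slacks to relative precision $\alpha$ costs $N/\alpha^2$ queries over the whole run, plus one per step. The tracked slacks determine all but a fraction $\alpha$ of each step, so only this fraction has to be sampled. The sampling error then calls for $\alpha^2/\epsilon^2$ steps. The sum $N/\alpha^2+\alpha^2/\epsilon^2$, minimized over $\alpha\le1$, is of order $N+\sqrt N/\epsilon$.

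## 4 Lower Complexity Bounds

### 4.1 Randomized Algorithms

**Theorem 4.1** *There are absolute constants $c_0>0$ and $N_0$ such that the following holds for $N\ge N_0$ and $N^{-3/4}\le\epsilon\le1/10$. Suppose a randomized algorithm makes at most $Q$ measurements and, for every $A\in[-1,1]^{N\times N}$, finds an $\epsilon$-solution with probability at least $2/3$. Then*

$$Q\ge c_0\,\frac{N+\sqrt N/\epsilon}{\ln^4N}.$$

The core of the proof is a bound on finding an almost null vector of a nearly square Gaussian matrix.

**Proposition 4.1** *There are absolute constants $\kappa_0,n_0$ such that the following holds for $n\ge n_0$ and $\kappa_0\le\kappa\le n^{1/4}/\ln n$. Let $m=n+\lceil n/\kappa\rceil$, and let $v$ be uniform on the unit sphere of $\mathbf R^n$. Given $v$, let $B\in\mathbf R^{m\times n}$ have independent rows with distribution $\mathcal N(0,I-(1-n^{-2})vv^T)$. If an algorithm makes at most $\kappa n$ measurements of $B$ and returns a unit vector $\hat v$, then*

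$$\mathrm{Prob}\{(\hat v^Tv)^2\ge1/2\}\le1/10.$$

On $v^\perp$, the matrix $B$ has condition number of order $\kappa$. A Krylov method therefore approximates $v$ with about $\kappa\ln n$ matrix-vector products, that is, about $\kappa n\ln n$ measurements. Proposition 4.1 shows that arbitrary adaptive measurements can save at most a logarithmic factor.

### 4.2 Deterministic Algorithms

**Theorem 4.2** *Let $\epsilon\le1/16$ and $N\ge\epsilon^{-7/2}$. A deterministic algorithm which finds an $\epsilon$-solution for every $A\in[-1,1]^{N\times N}$ makes, in the worst case, at least $\lfloor1/(4\sqrt\epsilon)\rfloor\cdot\lfloor N/8\rfloor$ measurements.*

Together with Corollary 3.1, this gives a polynomial separation between randomized and deterministic algorithms, with no restriction on how the latter use linear information.

### 4.3 Discussion

Two gaps remain. For $\epsilon<N^{-3/4}$ our upper bound is still valid, but we have not proved that it is tight. For deterministic algorithms, the exponent of $1/\epsilon$ lies between $1/2$ and $2/3$, and we do not know its value.

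## A Appendix: Proofs

### A.1 Proof of Lemma 2.1

Let $\xi=\|x\|_1$ and $\eta=\|y\|_1$, so that $\xi+\eta+t=1$. The inequality $Mz\le\epsilon\mathbf 1$ reads

$$Bx\le(t+\epsilon)\mathbf 1,\qquad B^Ty\ge(t-\epsilon)\mathbf 1,\qquad\eta\le\xi+\epsilon.$$

The entries of $B$ lie in $[1/3,1]$, so $\xi/3\le t+\epsilon$ and $t\le\eta+\epsilon$. Hence $1\le3\xi+3\epsilon$ and $\eta\ge\xi/3-2\epsilon$. For $\epsilon\le1/100$ this gives $\xi\eta\ge1/36$. The residual of $(x/\xi,y/\eta)$ in the game $B$ is at most

$$\frac{t+\epsilon}\xi-\frac{t-\epsilon}\eta=\frac{t(\eta-\xi)+\epsilon(\xi+\eta)}{\xi\eta}\le36\epsilon.$$

The residual in the game $A$ is three times as large. □

### A.2 Proof of Proposition 2.1

**1⁰. Linear inequalities.** Let $C$ have entries in $[-1,1]$ and let $h$ be a known vector. We claim that an $\epsilon/2$-solution of one game either gives a point $x$ of the simplex with $Cx\le h+\epsilon\mathbf 1$, or proves that $Cx\le h$ has no solution in the simplex. We call this *solving the system within $\epsilon$*.

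If some $h_i<-1$, the system is infeasible. Otherwise replace each $h_i$ by $\min[h_i,1]$, which does not change the solution set, and solve the game $\frac12(C-h\mathbf 1^T)$. If the resulting upper bound on its value is at most $\epsilon/2$, we have the required $x$. If not, the lower bound is positive and the system is infeasible.

**2⁰. Least squares over the simplex.** Let the columns of $A$ have Euclidean norm at most 1, and let $b$ be arbitrary. We show how to minimize $|Ax-b|$ over the simplex within $\epsilon=\nu/4$ by solving $O(1)\Lambda^3$ systems within $\epsilon/4$.

Let $f(x)=|Ax-b|^2$, let $x_*$ be a fixed minimizer, and let $x_0$ be the current point. Compute $r=|Ax_0-b|$ and $g=\nabla f(x_0)$ by $O(1)(m+n)$ queries. Note that $\|g\|_\infty\le2r$. If $r<\epsilon$, stop.

Suppose $x_0$ is not $\epsilon$-optimal, and let $E=f(x_0)-f(x_*)$. Since $\epsilon\le r-|Ax_*-b|\le2$, we have $\epsilon r\le E\le4r$. Convexity of $f$ and optimality of $x_*$ give, respectively,

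$$g^T(x_*-x_0)\le-E,\qquad|A(x_*-x_0)|^2\le E.$$

Draw a fresh uniformly random orthogonal matrix $U$, and set $\bar A=\sqrt m\,UA/\lambda$, where $\lambda=O(1)\sqrt\Lambda\ge1$. For a fixed unit vector $q$ we have $\mathrm{Prob}\{\sqrt m\,|(Uq)_i|>\lambda\}\le2e^{-\lambda^2/2}$. So, except with probability $O(1)mn\,e^{-\lambda^2/2}$, the entries of $\bar A$ lie in $[-1,1]$ and $\|\bar A(x_*-x_0)\|_\infty\le\sqrt E$.

For each $D=2^k\epsilon r\le4r$, $k\ge0$, solve within $\epsilon/4$ the system

$$\frac{g^T(x-x_0)}{2r}\le-\frac D{2r},\qquad\|\bar A(x-x_0)\|_\infty\le\sqrt{2D}.$$

One of these values satisfies $E/2<D\le E$, and for it $x_*$ is feasible. Since $D\ge\epsilon r\ge\epsilon^2$, the returned point $x$ satisfies

$$g^T(x-x_0)\le-D/2,\qquad|A(x-x_0)|\le\lambda\|\bar A(x-x_0)\|_\infty\le2\lambda\sqrt D.$$

With $\theta=1/(16\lambda^2)$ we get

$$f(x_0+\theta(x-x_0))\le f(x_0)-\frac{\theta D}2+4\lambda^2\theta^2D\le f(x_0)-\frac E{128\lambda^2}.$$

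We evaluate $f$ at all candidates obtained in this way, and keep the best of them and $x_0$.

If $r_0$ is the initial value of $r$, then initially $E\le4r_0$. While the current point is not $\epsilon$-optimal, $E\ge\epsilon\max[\epsilon,r_0-2]\ge\epsilon^2r_0/3$. Hence $\lceil128\lambda^2\ln(12/\epsilon^2)\rceil$ stages suffice. A large enough constant in $\lambda$ makes the total failure probability, over all uses of this procedure below, at most $\chi$.

**3⁰. A test for a given radius.** Let $R>0$. Write the points of the $\ell_1$ ball of radius $R$ as $u=R[I,-I]x$ with $x\in\Delta_{2n}$, and divide $Au-b$ by $aR$. By 1⁰ for $p=\infty$, and by 2⁰ for $p=2$, we either conclude that $\mathrm{Opt}_p>R$ or find $u$ with

$$\|u\|_1\le R,\qquad\|Au-b\|_p\le\delta+\nu aR/4.\tag{8}$$

**4⁰. Bisection.** We have $R_0:=(\|b\|_p-\delta)/a\le\mathrm{Opt}_p$. Let $R_k=R_0(1+\nu/4)^k$. Once $R_k\ge4R_0/\nu$, the point $u=0$ satisfies (8) with $R=R_k$. Therefore bisection on $k$, with $O(1)\ln(2/\nu)$ tests, finds an index $k$ with $R_k\le\mathrm{Opt}_p$ and a point $u$ satisfying (8) with $R=R_{k+1}$. The point $(R_k/R_{k+1})u$ has $\ell_1$ norm at most $\mathrm{Opt}_p$, and its residual is at most

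$$\delta+\nu aR_{k+1}/4+a(R_{k+1}-R_k)\le\delta+\nu aR_k.$$

This proves (2). □

### A.3 Proofs for Section 3

#### A.3.1 Proof of Proposition 3.1

**1⁰.** We prove (i) by induction on $t$, with a stronger tracking claim: the error in $\ln\hat s_j(t)$ is at most $\alpha$ times the number of ones in the binary expansion of $t$. We also include in the induction that $s(t)>0$.

Since $s_j(t)\le1+2\gamma T\le e^L$, all terms of (6) are nonnegative. Let $t<\tau$. Then $s_j(t)^{-L}\le12NL^2\le2^L$, so $s_j(t)\ge1/2$.

Let also $t<T$. We have $|s'_j-s_j(t)|\le\gamma$, whence $|\ln s'_j-\ln s_j(t)|\le4\gamma\le4\alpha$. Thus the logarithms of corresponding arguments of $w$ in the definitions of $x_j$ and $r_j$ differ by at most $(L+4)\alpha\le2L\alpha$. Such a perturbation changes the logarithm of the first term of (5) by at most $(L+1)\cdot2L\alpha$, and that of each other term by at most $3\cdot2L\alpha$. Both bounds are at most $\rho$. Therefore

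$$1\le x_j/r_j\le e^{2\rho}\le1+4\rho\le2\qquad\text{for all }j.\tag{9}$$

So $Z_{t+1}\ge Z_t$ and $\gamma\le\|Z_{t+1}-Z_t\|_1\le2\gamma$. In particular $s_j(t+1)\ge\frac12-2\gamma>0$.

In the idealized run, every node containing an index with $|d_j(t)|\ge\alpha/4$ passes its test. Put $u_j=\ln(s_j(t+1)/s_j(t'))$. Then

$$d_j(t)=(e^{u_j}-1)\frac{s_j(t')}{\hat s_j(t')},\qquad\frac12\le\frac{s_j(t')}{\hat s_j(t')}\le2.\tag{10}$$

If $j$ is not returned, then $|e^{u_j}-1|\le\alpha/2$, so $|u_j|\le\alpha$. The binary expansion of $t+1$ has one more nonzero digit than that of $t'$. This completes the induction.

**2⁰.** Fix $t<\min[\tau,T]$ and condition on the past. Define

$$\Psi(s)=\sum_j\Big[s_j^{-L}+\sum_{k=0}^{L-1}\Big(\varphi\Big(\ln\frac{s_j}{s_j([t]_k)}\Big)-\ln s_j\Big)\Big].$$

The partitions $\mathcal P_k(t)$ and $\mathcal P_k(t+1)$ agree up to time $[t]_k$, and each has at most one further interval. Hence

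$$V_{t+1}-V_t=\Psi(s(t+1))-\Psi(s(t)).$$

Since $\varphi'(\ln(s/\sigma))=(s-\sigma)/(s+\sigma)$, we have

$$-\frac d{ds}\big[\varphi(\ln(s/\sigma))-\ln s\big]=\frac{2\sigma}{s(s+\sigma)}=\frac2s-\frac2{s+\sigma}.$$

Thus $-\nabla\Psi(s')=x$. Moreover, $\Psi$ is separable and convex, with

$$\partial_j^2\Psi(s)\le L(L+1)s_j^{-L-2}+2Ls_j^{-2}.$$

On the segment from $s'$ to $s(t+1)$ we have $s_j\ge(1-4\gamma)s_j(t)$, and $(1-4\gamma)^{-L-2}\le2$. Using $s_j(t)\ge1/2$ and $\sum_js_j(t)^{-L}\le12NL^2$, we get on this segment

$$\sum_j\partial_j^2\Psi\le8\big[L(L+1)\cdot12NL^2+2LN\big]\le200NL^4.$$

By (9), $\|s(t+1)-s'\|_\infty\le4\rho\gamma$. Convexity and Taylor's formula, both applied at $s'$, give

$$\Psi(s')-\Psi(s(t))\le x^TM(Z'-Z_t),$$

$$\Psi(s(t+1))-\Psi(s')\le x^TM(Z_{t+1}-Z')+1600\rho^2\gamma^2NL^4.$$

The vector $x$ is determined before $\jmath$ is drawn, and

$$\mathbf E\{Z_{t+1}-Z_t\mid\text{past}\}=\gamma\pi+\gamma\sum_j\pi_j\Big(\frac{x_j}{r_j}-1\Big)e_j=\frac{\gamma x}{\|r\|_1}.$$

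Since $x^TMx=0$, it follows that $\mathbf E\{V_{t+1}-V_t\mid\text{past}\}\le1600\rho^2\gamma^2NL^4$. We have $V_0=N(1+L^2)\le2NL^2$, so (4) yields

$$\mathbf E\,V_{\min[\tau,T]}\le2NL^2+\frac{3200\rho^2\gamma NL^4}\epsilon\le3NL^2.$$

Markov's inequality proves (ii).

**3⁰.** We have $\varphi(u)\ge\frac15\min[1,u^2]$. By (10), $|d_j(t)|\le4|u_j|$ when $|u_j|\le1$. Hence $\min[1,d_j(t)^2]\le80\varphi(u_j)$. The intervals $[t',t+1]$, $t<T$, are distinct, and each belongs to one of the partitions $\mathcal P_k(T)$. So the sum in (iii) is at most $80V_T\le960NL^2$. □

#### A.3.2 Proof of Theorem 3.1

Consider an idealized run with $\tau=\infty$. By Proposition 3.1(i), $MZ_T\le\frac12\mathbf 1$ and $\|Z_T\|_1\ge1/\epsilon$. Hence $z$ solves (3).

We count the queries of this run. A node $D$ that passes has $|d_D|^2\ge\alpha^2/64$, and therefore $\sum_{j\in D}\min[1,d_j^2]\ge\alpha^2/64$. The tree has at most $L$ levels, and the nodes of one level are disjoint. So step $t$ uses at most

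$$O(1)L\Big[1+\frac L{\alpha^2}\sum_j\min[1,d_j(t)^2]\Big]$$

queries. By Proposition 3.1(iii), the total is at most $O(1)[LT+L^4N/\alpha^2]$. From (4) and $\epsilon\ge N^{-3/2}$,

$$\frac N{\alpha^2}\le256L^4N+\frac{\sqrt N}\epsilon,\qquad T\le O(1)\Big[\frac1{\alpha\epsilon}+\frac{L^6\alpha^2}{\epsilon^2}\Big]\le O(1)L^6\frac{\sqrt N}\epsilon.$$

The run therefore stays within the budget (7), with a suitable constant.

Given the past, the outcome of a test is $|d_D|^2$ times a $\chi^2$ variable with $q=40L$ degrees of freedom, divided by $q$. The idealization changes it with probability at most $2e^{-q/11}$. There are at most $2NT\le2\cdot4^L$ tests, so with probability at least $7/8$ no outcome is changed. By Proposition 3.1(ii), the actual algorithm succeeds with probability at least $1-\frac14-\frac18>\frac12$. The final check excludes incorrect answers. □

### A.4 Proofs for Section 4

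We use the following property of the Föllmer drift [9, 16].

> Let the distribution of $x\in\mathbf R^n$ have finite Kullback–Leibler divergence $h$ from $\mathcal N(0,I)$. Given $x$, let $(X_s)_{0\le s\le1}$ be a Brownian bridge from $0$ to $x$, and set $u_s=(\mathbf E\{x\mid X_r,\,r\le s\}-X_s)/(1-s)$. Then $X_s-\int_0^su_r\,dr$ is a standard Brownian motion, and $\mathbf E\int_0^1|u_s|^2ds=2h$.

**Lemma A.1** *Let $v$ be uniform on the unit sphere of $\mathbf R^n$. Let $\mathcal T_0,\dots,\mathcal T_c$ be random elements, each a function of the next, with finite mutual informations $I_i=I(v;\mathcal T_i)$. On an extended probability space one can write $\sqrt n\,v=g_i+a_i$, where $g_i\sim\mathcal N(0,I)$ is independent of $\mathcal T_i$, and*

$$(\mathbf E|a_i|^2)^{1/2}\le\sqrt{2I_i}+\sqrt2,\qquad\mathbf E|a_k-a_i|^2\le2(I_k-I_i)\quad(i\le k).$$

**Proof.** Let $x$ be $v$ multiplied by the length of an independent standard Gaussian vector in $\mathbf R^n$. Then $x\sim\mathcal N(0,I)$ and $I(x;\mathcal T_i)=I_i$. Also

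$$\mathbf E|x-\sqrt n\,v|^2\le\mathbf E(|x|^2-n)^2/n=2.$$

Let $X$ be a Brownian bridge from $0$ to $x$, conditionally independent of everything else given $x$. Set

$$u^i_s=\frac{\mathbf E\{x\mid\mathcal T_i,\ X_r,\,r\le s\}-X_s}{1-s},\qquad g_i=x-\int_0^1u^i_s\,ds.$$

Apply the cited property conditionally on $\mathcal T_i$. It shows that $g_i$ is standard Gaussian given $\mathcal T_i$, and that $\mathbf E\int_0^1|u_s^i|^2ds=2I_i$. For $i\le k$, the vector $u^i_s$ is a conditional expectation of $u^k_s$. Hence $\mathbf E\int_0^1|u_s^k-u_s^i|^2ds=2(I_k-I_i)$. The Cauchy–Schwarz and triangle inequalities give both claims. □

#### A.4.1 Proof of Proposition 4.1

**1⁰. Normalization and stopping.** We fix the internal randomness of the algorithm. After it has chosen $\hat v$, we let it measure the $m$ entries of $B\hat v$. By orthogonalizing and padding, we may assume that it makes exactly $c\le2\kappa n$ measurements $y_l=\langle G_l,B\rangle$. Here the matrices $G_l$ are orthonormal, and $G_l$ is a function of $y_1,\dots,y_{l-1}$. Set

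$$\bar R_i=\sum_{l\le i}G_l^TG_l,\qquad W_i(u)=[G_1u,\dots,G_iu].$$

Orthonormality and Bessel's inequality give

$$\mathrm{Tr}\,\bar R_i=i,\qquad\|W_i(u)\|_F^2=u^T\bar R_iu=\sum_{k=1}^m\sum_{l\le i}\langle G_l,e_ku^T\rangle^2\le m|u|^2.\tag{11}$$

The spectral norm of $W_i(u)$ is at most $|u|$, because $W_i(u)\xi=(\sum_l\xi_lG_l)u$.

Let $\theta=n/(8\kappa\ln n)$. Let $\tau$ be the first $i$ with $v^T\bar R_iv\ge\theta$, or $c$ if there is none. With $\tau_i=\min[\tau,i]$, define

$$\mathcal T_i=(\tau_i,y_1,\dots,y_{\tau_i}),\qquad R_i=\bar R_{\tau_i},\qquad F_i=\mathbf E\,v^TR_iv.$$

The matrix $R_i$ is a function of $\mathcal T_i$, and $v^TR_iv\le\theta+1\le2\theta$.

The span of $G_1,\dots,G_c$ contains all the matrices $e_k\hat v^T$. So (11) gives $v^T\bar R_cv\ge m(\hat v^Tv)^2$. As $m/2\ge\theta$, we get

$$\mathrm{Prob}\{(\hat v^Tv)^2\ge1/2\}\le\mathrm{Prob}\{v^TR_cv\ge\theta\}\le F_c/\theta.\tag{12}$$

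**2⁰. An upper bound on information.** Let $\beta=1-n^{-2}$. For fixed matrices $G_l$, the vector $(y_1,\dots,y_k)$, given $v$, is centered Gaussian with covariance $I-\beta W^TW\preceq I$, where $W=W_k(v)$. Its density relative to $\mathcal N(0,I)$ is thus at most $\det(I-\beta W^TW)^{-1/2}$. The same is true for adaptively chosen matrices, since each conditional density of $y_l$ is that of the design frozen at the realized $G_1,\dots,G_l$. For $0\le s\le1$,

$$-\ln(1-\beta s)\le s+s^2\sum_{j\ge2}\beta^j/j\le s+2s^2\ln n.$$

Compare the distribution of $\mathcal T_i$ given $v$ with the following reference distribution: the length $k$ is uniform on $\{0,\dots,c\}$, and $y_1,\dots,y_k$ are independent standard Gaussians. The event $\{\tau_i=k\}$ is determined by $v,y_1,\dots,y_k$. So the density ratio is at most $(c+1)\det(I-\beta W^TW)^{-1/2}$. Mutual information is at most the expected divergence from any reference distribution. Hence

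$$2I_i\le F_i+2\ln n\cdot\mathbf E\sum_j\sigma_j^4+2\ln(c+1),\tag{13}$$

where $I_i=I(v;\mathcal T_i)$ and $\sigma_j\le1$ are the singular values of $W_{\tau_i}(v)$.

Take $g_i,a_i$ from Lemma A.1, and set

$$H_i=\mathbf E|a_i|^2,\qquad P_i=\tfrac1n\mathbf E\,a_i^TR_ia_i,\qquad\omega=\kappa^2+\kappa\ln n.$$

Since $g_i$ is independent of $R_i$, we have $\frac1n\mathbf E\,g_i^TR_ig_i\le c/n\le2\kappa$.

Let $\sigma'_j$ be the singular values of $W_{\tau_i}(g_i)$. Weyl's inequality gives $\sqrt n\,\sigma_j\le\sigma'_j+|a_i|$. Together with $\sigma_j\le1$, this yields

$$\sum_j\sigma_j^4\le\frac2n\sum_j\big[(\sigma'_j)^2+\sigma_j^2|a_i|^2\big]\le\frac2n\,g_i^TR_ig_i+\frac{4\theta}n|a_i|^2.$$

By (13) and the choice of $\theta$,

$$2I_i\le F_i+H_i/\kappa+O(1)\omega.\tag{14}$$

**3⁰. Four quantities nearly coincide.** We use the inequality $(s+t)^2\le(1+1/\kappa)s^2+(1+\kappa)t^2$. The decomposition $\sqrt n\,v=g_i+a_i$, the bound (11), and Lemma A.1 give, in this order,

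$$F_i\le\Big(1+\frac1\kappa\Big)P_i+O(1)\omega,\qquad P_i\le\frac mnH_i\le\Big(1+\frac2\kappa\Big)H_i,\qquad H_i\le\Big(1+\frac1\kappa\Big)2I_i+O(1)\omega.$$

Substituting the last inequality into (14) gives $2I_i\le(1+4/\kappa)F_i+O(1)\omega$ for $\kappa\ge4$. These four inequalities form a cycle. Consequently

$$\text{any two of } F_i,\ P_i,\ H_i,\ 2I_i \text{ differ by at most } O(1)\big[F_i/\kappa+\omega\big].\tag{15}$$

**4⁰. Growth over a short window.** Let $i\le k\le\min[c,\,i+n/8]$ and $R'=R_k-R_i$. This matrix is positive semidefinite and is a function of $\mathcal T_k$. Its trace, and hence its spectral norm, is at most $n/8$. By (11), also $R'\preceq mI-R_i$. Write

$$\sqrt n\,v=g_k+(a_k-a_i)+a_i,$$

and apply one of these three bounds on $R'$ to each term. We obtain

$$F_k-F_i\le\frac3n\Big[\mathbf E\,\mathrm{Tr}R'+\frac n8\,\mathbf E|a_k-a_i|^2+\mathbf E\,a_i^T(mI-R_i)a_i\Big]\le\frac38+\frac38(2I_k-2I_i)+3\Big(\frac mnH_i-P_i\Big).$$

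By (15) and $F_i\le F_k$, the right hand side is at most $\frac38(F_k-F_i)+O(1)[F_k/\kappa+\omega]$. Therefore $F_k-F_i\le O(1)[F_k/\kappa+\omega]$. If $\kappa_0$ is large enough, this implies

$$F_k+\kappa\omega\le e^{O(1)/\kappa}\,(F_i+\kappa\omega).$$

At most $20\kappa$ such windows cover $[0,c]$, and $F_0=0$. Hence $F_c\le O(1)\kappa\omega$. By (12), the probability of success is at most

$$O(1)\frac{\kappa^2\omega\ln n}n\le\frac{O(1)}{\ln^3n},$$

which is at most $1/10$ for large $n$. □

#### A.4.2 Proof of Theorem 4.1

Below, $o(1)$ refers to $N\to\infty$. If $(x,y)$ is an $\epsilon$-solution, then one more measurement, $y^TAx$, gives $\mathrm{SV}(A)$ within $\epsilon$.

**1⁰. The term $N$.** We use the standard argument for adaptive sensing (cf. [1]). Let $h=2\sqrt{\ln N}$ and $A=\zeta\mathbf 1^T/(4h)$. Consider the distributions $\zeta\sim\mathsf P_0=\mathcal N(0,I_N)$ and $\zeta\sim\mathsf P_i=\mathcal N(3he_i,I_N)$, $1\le i\le N$. With probability $1-o(1)$ the entries of $A$ lie in $[-1,1]$, and $\mathrm{SV}(A)\le1/4$ under $\mathsf P_0$, while $\mathrm{SV}(A)\ge1/2$ under $\mathsf P_i$.

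So, for each $i$, the transcripts of $Q+1$ measurements under $\mathsf P_0$ and $\mathsf P_i$ are at total variation distance at least $1/4$. By Pinsker's inequality, their divergence is at least $1/8$.

We may assume that $Q<N$ and that the measurements are $q_l^T\zeta$ with orthonormal $q_l$. By the chain rule, the divergence equals $\frac92h^2\sum_l\mathbf E_0(q_l^Te_i)^2$. Its average over $i$ is $\frac92h^2(Q+1)/N$. Therefore

$$Q+1\ge\frac N{144\ln N}.\tag{16}$$

**2⁰. The hard matrix.** Set $n=\lfloor N/6\rfloor$ and $\kappa=1/(2\epsilon\sqrt N\ln N)$. Since $\epsilon\ge N^{-3/4}$, we have $\kappa\le n^{1/4}/\ln n$ for large $N$. If $\kappa<\kappa_0$, the theorem follows from (16). Otherwise take $m,v,B$ from Proposition 4.1. As in [23], we use the game solver to solve linear systems and then run inverse iteration.

The singular values of a standard Gaussian $m\times k$ matrix, $k\le m$, lie in $[\sqrt m-\sqrt k-t,\ \sqrt m+\sqrt k+t]$ with probability at least $1-2e^{-t^2/2}$ [8, Theorem II.13]. Put $\bar B=B/(3\sqrt n)$ and $\mu=1/(12\kappa)$. It follows that, with probability $1-o(1)$,

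$$\|\bar B\|\le1,\qquad|\bar Bv|\le1/n,\qquad|\bar Bu|\ge\mu|u|\ \text{ for all }u\perp v,$$

where $\|\cdot\|$ is the spectral norm. Then the smallest singular value of $\bar B$ is at most $1/n$, and all the others are at least $\mu$. The corresponding right singular vector $v_1$ has a component of length at most $2/(\mu n)=o(1)$ orthogonal to $v$.

Let $d=m+n\le3n$ and

$$S=\frac12\begin{bmatrix}\mu I&\bar B\\ \bar B^T&-\mu I\end{bmatrix},\qquad\text{so that}\qquad S^2=\frac14\begin{bmatrix}\mu^2I+\bar B\bar B^T&0\\0&\mu^2I+\bar B^T\bar B\end{bmatrix}.$$

The singular values of $S$ lie in $[\mu/2,1]$.

**3⁰. One game halves a residual.** Draw a uniformly random orthogonal $d\times d$ matrix $U$. With probability $1-o(1)$, all entries of $US$ are at most $a=3\sqrt{\ln d/d}$ in magnitude. Given $r\ne0$, let $R=2\sqrt d\,|r|/\mu$, so that $R\ge\|S^{-1}r\|_1$.

With $z=R[I,-I]x$ and $x\in\Delta_{2d}$, the system $\pm U(Sz-r)/(aR)\le0$ is feasible. It is of the type considered in A.2, item 1⁰, and has size $2d\times2d$. We pad the associated game to size $N\times N$ by repeating rows and columns. A measurement of this game costs one measurement of $B$. An $\epsilon$-solution gives $z$ with

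$$|Sz-r|\le\sqrt d\cdot2\epsilon aR=144\,\kappa\epsilon\sqrt{d\ln d}\;|r|\le|r|/2$$

for large $N$. We compute the new residual by $d$ measurements, and repeat the call if it has not been halved. After $O(1)\ln n$ successful calls we have applied the contraction $\frac\mu2S^{-1}$ to $r$ with error at most $n^{-3}|r|$.

**4⁰. Inverse iteration.** Let $v_0$ be an independent uniformly random unit vector. With probability $1-o(1)$ we have $|v_0^Tv_1|\ge1/n$. Let $q=\lceil2\log_2n\rceil$, and apply $\frac\mu2S^{-1}$ approximately $2q$ times, starting from $[0;v_0]$.

The lower block of $(\frac\mu2S^{-1})^2$ is $\mu^2(\mu^2I+\bar B^T\bar B)^{-1}$. Its eigenvalue on $v_1$ is $\lambda\ge1-(\mu n)^{-2}$, so $\lambda^q\ge1/2$. Its other eigenvalues are at most $1/2$. Hence the lower block of the computed vector equals $\lambda^q(v_0^Tv_1)v_1$ up to an error of $2n^{-2}$. After normalization it gives $\hat v$ with $(\hat v^Tv)^2=1-o(1)$.

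Stop the procedure after $O(1)\ln^2n$ calls to the solver, with a constant large enough that it succeeds with probability at least $1/2$. It then makes at most $O(1)(Q+N)\ln^2N$ measurements of $B$. By Proposition 4.1, this number exceeds $\kappa n$. Thus

$$\sqrt N/\epsilon\le O(1)(Q+N)\ln^3N.$$

By (16), $N\le O(1)Q\ln N$. The theorem follows. □

#### A.4.3 Proof of Theorem 4.2

We construct a resisting oracle in the sense of [18]. Let $K=\lfloor1/(4\sqrt\epsilon)\rfloor$ and $\vartheta=1/(16K^2)$. Then $\epsilon\le\vartheta$ and $N\ge4^7K^7$.

Suppose the algorithm makes fewer than $K\lfloor N/8\rfloor$ measurements. With one more, it estimates the value of the game within $\epsilon$. Split its measurements into $K$ phases of at most $N/8$ each. Let $\Pi_t$ be the orthogonal projector onto the span of the measurement matrices of the first $t$ phases, with $\Pi_0=0$.

**1⁰. The construction.** During phase $t$ we answer according to $\frac12A^{(t)}$. We start with $k_1=1$ and

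$$A^{(1)}=e_1\big(\tfrac1K\mathbf 1-e_{k_1}\big)^T.$$

At the end of a phase $t<K$ we choose a column index $k_{t+1}\notin\{k_1,\dots,k_t\}$ with

$$\sum_j\|\Pi_t(e_je_{k_{t+1}}^T)\|_F^2\le K/4.\tag{17}$$

This is possible because these sums, over all columns, add up to $\mathrm{rank}\,\Pi_t\le KN/8$, and at least $N/2$ columns are available. We set $a_t=e_{k_t}-e_{k_{t+1}}$ for $t<K$, and $a_K=e_{k_K}$. For $t\le K$ we define

$$A^{(t+1)}=A^{(t)}+u_ta_t^T-\Pi_t(u_ta_t^T),$$

with $u_t$ chosen below. The increment is orthogonal to all measurements made so far. Therefore both $\frac12A^{(K)}$ and $\frac12A^{(K+1)}$ are consistent with all the answers.

**2⁰. The choice of $u_t$.** Let

$$J_t=\{1\}\cup\Big\{i:\ \sum_{s<t}|(u_s)_i|>\vartheta\Big\}.$$

We claim that there are a vector $u_t$ vanishing on $J_t$ and an index $j_t$ such that

$$(u_t)_{j_t}=1,\qquad|u_t|\le\sqrt2,\qquad\|\Pi_t(u_ta_t^T)\|_F\le\sqrt{8K/N}\le\vartheta/K.\tag{18}$$

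By induction, $J_t$ has at most $1+2K^2/\vartheta^2\le N/8$ elements. Write $\Pi_t(ua_t^T)=\Gamma_1u+\Gamma_2u$, where

$$\Gamma_1u=\Pi_{t-1}(ue_{k_t}^T)-\Pi_t(ue_{k_{t+1}}^T),\qquad\Gamma_2u=(\Pi_t-\Pi_{t-1})(ue_{k_t}^T).$$

The second term of $\Gamma_1$ is omitted when $t=K$. By (17), the Hilbert–Schmidt norm of $\Gamma_1$ is at most $\sqrt K$. The rank of $\Gamma_2$ is at most $N/8$.

Let $P$ be the orthogonal projector onto the subspace of vectors in the kernel of $\Gamma_2$ that vanish on $J_t$. This subspace has codimension at most $N/4$, so $P_{jj}\ge1/2$ for at least $N/2$ indices $j$. Since $\sum_j\|\Gamma_1Pe_j\|_F^2\le K$, one of these indices satisfies $\|\Gamma_1Pe_j\|_F^2\le2K/N$. Taking $j_t=j$ and $u_t=Pe_j/P_{jj}$ gives (18).

**3⁰. The two values.** By (18), all the projection terms together change each entry by at most $\vartheta$. For each $i$ we have $\sum_t|(u_t)_i|\le\vartheta+\sqrt2$, because the terms vanish once their sum exceeds $\vartheta$. So all entries of the matrices $\frac12A^{(t)}$ lie in $[-1,1]$.

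Let $x$ be uniform on $\{k_1,\dots,k_K\}$. Then $A^{(1)}x=0$ and $a_t^Tx=0$ for $t<K$. Hence

$$\mathrm{SV}(\tfrac12A^{(K)})\le\vartheta/2.$$

The indices $1,j_1,\dots,j_K$ are distinct, since $j_t\notin J_t$ and $j_t\in J_s$ for $s>t$. For the same reason, row $j_t$ of $A^{(K+1)}$ differs from $a_t^T$ by at most $2\vartheta$ in each entry. Row 1 differs from $(\frac1K\mathbf 1-e_{k_1})^T$ by at most $\vartheta$ in each entry. As $\sum_ta_t=e_{k_1}$, each entry of the average of these $K+1$ rows is at least

$$\frac1{K(K+1)}-2\vartheta\ge6\vartheta.$$

So $\mathrm{SV}(\frac12A^{(K+1)})\ge3\vartheta$. The two values differ by more than $2\epsilon$, yet the algorithm gives the same estimate for both. This is a contradiction. □
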